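# Q-learning in convergently non-stationary environments: A short proof by averaging

Claude

*Autonomous unpublished manuscript*

**Keywords:** Reinforcement learning; Stochastic approximation

## Abstract

We give a short proof of the main theorem of Carvalho, Santos and Melo, which states that regularized Q-learning converges when its features converge. After a rescaling of the learning rate, the algorithm averages the values of a contraction that maps a ball into itself. One deterministic lemma then shows that the iterates approach the ball and, applied again, that they approach the fixed point. The only external results are Banach's fixed-point theorem and martingale convergence. The proof needs no separation of time-scales and weakens the conditions on the hyper-parameters. The same lemma gives the companion theorem on tabular Q-learning with converging dynamics.

## 1. Introduction

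A reinforcement learning agent estimates the long-term value of its actions from sampled transitions. The classical guarantees for Q-learning concern a problem that stays fixed while the agent learns. In practice the problem often moves: the upper level of a hierarchy acts through a lower level that is still in training, and the last layer of a neural network reads features that are still being learned.

Carvalho, Santos and Melo [3] study the case in which these changes have a limit. Their Theorem 1 treats tabular Q-learning with converging dynamics. Their main result, Theorem 2, treats regularized Q-learning with converging features. Its proof passes through five lemmas and two ordinary differential equations (o.d.e.s), and relies on a two-time-scale convergence theorem [2] and a boundedness criterion [7].

In this work, we (i) prove their main theorem from one contraction estimate and one elementary lemma on averages, under weaker hypotheses, and (ii) derive their tabular theorem from the same lemma. We keep their numbering of the two theorems. The complete proof of the main theorem consists of Appendix A and Appendix B.2.

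## 2. Background

This section fixes the setting and the two algorithms.

**Notation** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm and $d(z,\mathcal C)$ for the Euclidean distance from $z$ to a set $\mathcal C$. The closed ball of radius $\rho>0$ about the origin of $\mathbb R^K$ is $\mathcal B_\rho$, and $\bar v$ is the projection of $v$ onto it. Thus $d(v,\mathcal B_\rho)=\|v-\bar v\|$. The increasing sigma-fields $\mathcal F_t$ contain everything determined before the sample of time $t$ is drawn, including the current iterate, learning rate and environment. Initial iterates are arbitrary but fixed. We abbreviate "with probability 1" to w.p.1.

### 2.1. Markov decision processes

A Markov decision process $(\mathcal X,\mathcal A,P,r,\gamma)$ has finite state and action sets, transition probabilities $P$, expected rewards $|r(x,a)|\le r_{\max}$ and discount factor $\gamma\in[0,1)$. Its Bellman operator

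$$(\mathrm Hq)(x,a)=r(x,a)+\gamma\sum_{x'}P(x'\mid x,a)\max_{a'}q(x',a')$$

is a $\gamma$-contraction for $\|\cdot\|_\infty$, whose fixed point is the optimal value function.

### 2.2. Reinforcement learning

Given a sampled reward $\hat r_t(i)$ and next state $y_t(i)$ for the pair $i=(x,a)$, tabular Q-learning sets

$$q_{t+1}(i)=(1-\alpha_t(i))\,q_t(i)+\alpha_t(i)\Big(\hat r_t(i)+\gamma\max_{a'}q_t(y_t(i),a')\Big).\tag{1}$$

Pairs that are not visited at time $t$ have $\alpha_t(i)=0$.

With features $\phi_u:\mathcal X\times\mathcal A\to\mathbb R^K$, indexed by hidden parameters $u\in\mathbb R^D$, values are represented as $q_{v,u}(x,a)=\phi_u(x,a)^T\bar v$. Given a transition $(x_t,a_t,\hat r_t,x_t')$, the regularized algorithm of [3] sets

$$\begin{aligned}
v_{t+1}&=(1-\eta\alpha_t)\,v_t+\alpha_tg_t,\\
g_t&=\Big(\hat r_t+\gamma\max_{a'}q_{v_t,u_t}(x_t',a')-\xi q_{v_t,u_t}(x_t,a_t)\Big)\phi_{u_t}(x_t,a_t).
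\end{aligned}\tag{2}$$

Here $\xi,\eta>0$, and the $\alpha_t$ are positive numbers with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$. The projection acts only inside $q_{v,u}$, so the iterate $v_t$ may leave the ball.

### 2.3. Convergently non-stationary environments

**Definition 1** (after [3]). A convergently non-stationary environment (CNE) is of one of two kinds.

1. **Converging dynamics:** the process at time $t$ is $(\mathcal X,\mathcal A,P_t,r_t,\gamma)$, where $P_t\to P^*$ and $r_t\to r^*$ w.p.1.
2. **Converging representations:** the features at time $t$ are $\phi_{u_t}$, where $u_t\to u^*$ w.p.1 and each map $u\mapsto\phi_u(x,a)$ is continuous.

The limits may be random. In the second case [3] asks for Lipschitz continuity, which we do not need.

## 3. Related work

The update (2) combines regularizers of Lim and Lee [9] and Zhang et al. [17]. The only proof of its convergence with changing features that we know is the one in [3]. Manenti and Iannelli [10] continue the hierarchical part of that work, also with two-time-scale o.d.e. methods.

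There are general ways to avoid o.d.e.s. The supermartingale approach, developed for example by Vidyasagar [14], takes conditional expectations of a Lyapunov function centered at the solution. It does not apply directly here, because the solution may depend on the future of the feature process and the accumulated bias need not be finite.

The closest method to ours is that of Karandikar, Rao and Vidyasagar [5]. They rescale the learning rate to expose a contraction and then argue along sample paths, and we use both ideas. Their stochastic approximation theorem assumes a fixed mean update that contracts toward a fixed solution on the whole space. Our mean update changes with time, and we establish contraction only on a ball. Lee and Lim [8] also analyze the mean update of linear Q-learning with fixed features as a contraction.

The ingredients of our lemma are classical. Adding the tail of the noise series to the iterate is the perturbed-state device found in Kushner and Yin [6], and the final scalar inequality is of the kind treated by Xu [16]. Our contribution is the decomposition (5) below. It separates the effect of the projection from the contraction, so that one lemma on the distance to a convex set gives both stability and convergence.

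For the tabular theorem, [3] invokes the stochastic approximation lemma of Singh et al. [12]. Elementary proofs for stationary environments appear in [1,11]. Our argument is a compact form of the shrinking-box argument of Tsitsiklis [13], with a boundedness induction in the spirit of Gosavi [4].

## 4. Non-stationary dynamics

We begin with the tabular algorithm, under the usual sampling model.

**Assumption 1.** Conditionally on $\mathcal F_t$, the state $y_t(i)$ has distribution $P_t(\cdot\mid i)$, and $\hat r_t(i)$ has mean $r_t(i)$ and second moment bounded by a constant.

**Theorem 1.** *Consider (1) in a CNE with converging dynamics, under Assumption 1. Suppose that, for every $i$, we have $\alpha_t(i)\in[0,1]$, $\sum_t\alpha_t(i)=\infty$ and $\sum_t\alpha_t(i)^2<\infty$ w.p.1. Then $q_t$ converges w.p.1 to the optimal value function $q^*$ of $(\mathcal X,\mathcal A,P^*,r^*,\gamma)$.*

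**Proof Sketch.** Comparison with a running average of the rewards shows that $L=\limsup_t\|q_t-q^*\|_\infty$ is finite. The expected targets are then asymptotically within $\gamma L$ of $q^*$. By Lemma 1 in Appendix A, so are the iterates, which forces $L=0$. The full proof is in Appendix B.1. □

In the application of [3] to feudal hierarchies, $\mathcal A$ is the set of goals and $\gamma$ is the high-level discount factor.

## 5. Non-stationary features

We turn to the main theorem.

**Assumption 2.** The data and the features satisfy the following.

1. Conditionally on $\mathcal F_t$, the transition $(x_t,a_t,\hat r_t,x_t')$ has a fixed distribution $\mu$, with $\mathbb E_\mu[\hat r\mid x,a]=r(x,a)$ and $\mathbb E_\mu[\hat r^2]<\infty$.
2. For all $u$, $x$ and $a$, we have $\|\phi_u(x,a)\|\le1$.
3. For all $u$, the eigenvalues of $\Sigma_u=\mathbb E_\mu[\phi_u(x,a)\phi_u(x,a)^T]$ are at least $\sigma\ge0$.

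These correspond to the three numbered hypotheses of [3, Theorem 2], where $\sigma>0$. The first spells out the sampling model used in the proof there, which takes fresh samples and bounded rewards.

**Theorem 2.** *Consider (2) in a CNE with converging representations, under Assumption 2. Suppose that*

$$\lambda:=\xi\sigma+\eta-\gamma>0\qquad\text{and}\qquad\rho\ge r_{\max}/\lambda.\tag{3}$$

*Then, for each $u$, the equation*

$$v=(\xi\Sigma_u+\eta I)^{-1}\,\mathbb E_\mu\Big[\Big(r(x,a)+\gamma\max_{a'}q_{v,u}(x',a')\Big)\phi_u(x,a)\Big]\tag{4}$$

*has exactly one solution $v^*(u)\in\mathbb R^K$, and $v_t\to v^*(u^*)$ w.p.1.*

**Proof Sketch.** Let $c=\xi+\eta$. There are contractions $\mathrm T_u$ of $\mathcal B_\rho$ into itself, with fixed points $v^*(u)$, for which (2) reads

$$v_{t+1}=(1-c\alpha_t)\,v_t+c\alpha_tb_t+n_t,\qquad b_t=\mathrm T_{u_t}(\bar v_t)+\frac{\xi}{c}\,(v_t-\bar v_t),\tag{5}$$

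and the noise series $\sum_tn_t$ converges. The distance from $b_t$ to the ball is at most $\xi/c<1$ times that of $v_t$, so Lemma 1 gives $v_t-\bar v_t\to0$. Only the contraction then remains in $b_t$, and Lemma 1 gives convergence. The full proof is in Appendix B.2. □

**Remark 1.** Theorem 2 contains the theorem of [3]. That result assumes $0<\eta<\xi\sigma-\gamma$ and $\rho>r_{\max}/(\xi\sigma-\gamma-\eta)$, which imply (3) because $\lambda>\xi\sigma-\gamma-\eta>0$. It also assumes that $u_t$, besides converging, follows a stochastic approximation scheme slower than that of $v_t$. Here $u_t$ may be any convergent adapted sequence.

### 5.1. Example

The bound on the radius in (3) cannot be lowered in general. Take one state, one action, $\phi_u\equiv1$ and the constant reward $r_{\max}$. Then $\sigma=1$. Suppose that $\lambda=c-\gamma>0$ but $\delta:=r_{\max}-\lambda\rho>0$.

Equation (4) becomes $cv=r_{\max}+\gamma\bar v$, whose only solution is $v^*=\rho+\delta/c$. The update is $v_{t+1}=v_t+\alpha_tf(v_t)$, with $f(v)=r_{\max}+(\gamma-\xi)\bar v-\eta v$. The function $f$ is continuous and $f(v^*)=\xi\delta/c>0$. Since $\sum_t\alpha_t=\infty$, the iterates cannot converge to $v^*$.

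### 5.2. Discussion

The table shows what replaces each part of the original argument.

| Task | In [3] | Here |
|---|---|---|
| Existence of $v^*(u)$ | Banach's theorem | Banach's theorem |
| Noise | Second-moment bound | Second-moment bound and martingale convergence |
| Dependence on $u$ | Lipschitz estimates for the mean update and for $v^*(u)$ | Continuity at one point |
| Stability of $v^*(u)$ | Lyapunov function for an o.d.e. | The contraction already used for existence |
| Boundedness | A second o.d.e. and the criterion of [7] | Lemma 1 for a ball |
| Convergence | The two-time-scale theorem of [2] | Lemma 1 for a point |

Two features of the proof account for the saving. First, probability is used only to show that the noise series converges. That series does not involve $u^*$, so we can fix a sample path and compare $v_t$ directly with its final destination, without tracking the moving point $v^*(u_t)$.

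Second, the projection enters (5) only through the excess $v_t-\bar v_t$, whose length is the distance to the ball. This handles iterates outside the ball, where the identity $\mathbb E_\mu[q_{v,u}\phi_u]=\Sigma_uv$ used in the Lyapunov computation of [3, Lemma 6] is not available.

## 6. Conclusion

Both convergence theorems for CNEs follow from one fact: an average approaches a convex set if its targets are closer to that set by a fixed factor. For converging features, the sets are a ball and a point. For converging dynamics, they are a point and an interval. In neither case does the speed at which the environment converges play a role.

## Appendix A. Stochastic approximation

We use the martingale convergence theorem in the following form, obtained by applying [15, Section 12.13] to each coordinate.

**Theorem 3.** *Let $n_t$ be square-integrable, $\mathcal F_{t+1}$-measurable random vectors with $\mathbb E[n_t\mid\mathcal F_t]=0$. If $\sum_t\mathbb E[\|n_t\|^2\mid\mathcal F_t]<\infty$ w.p.1, then $\sum_tn_t$ converges w.p.1.*

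The next statement is deterministic.

**Lemma 1.** *Let $\mathcal C\subseteq\mathbb R^K$ be non-empty and convex, and let*

$$z_{t+1}=(1-\tau_t)\,z_t+\tau_tb_t+n_t,$$

*where $0\le\tau_t\to0$, $\sum_t\tau_t=\infty$ and $\sum_tn_t$ converges. If $d(b_t,\mathcal C)\le\theta\,d(z_t,\mathcal C)+o(1)$ for some $\theta\in[0,1)$, then $d(z_t,\mathcal C)\to0$.*

**Proof.** The tails $s_t=\sum_{k\ge t}n_k$ tend to $0$ and satisfy

$$z_{t+1}+s_{t+1}=(1-\tau_t)(z_t+s_t)+\tau_t(b_t+s_t).$$

Put $d_t=d(z_t+s_t,\mathcal C)$ and fix $\varepsilon>0$. The function $d(\cdot,\mathcal C)$ is 1-Lipschitz, so for all large $t$ we have $d(b_t+s_t,\mathcal C)\le\theta d_t+(1-\theta)\varepsilon$ and $\tau_t\le1$. The function is also convex, so for these $t$,

$$d_{t+1}-\varepsilon\le\big(1-(1-\theta)\tau_t\big)(d_t-\varepsilon).$$

The factors $1-(1-\theta)\tau_t$ lie in $[0,1]$, and their product tends to $0$ because $\sum_t\tau_t=\infty$. Hence $\limsup_td_t\le\varepsilon$. As $\varepsilon$ is arbitrary and $s_t\to0$, the claim follows. □

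## Appendix B. Detailed proofs

### B.1. Non-stationary dynamics: proof of Theorem 1

*Boundedness.* Define $p_0=q_0$ and

$$p_{t+1}(i)=(1-\alpha_t(i))\,p_t(i)+\alpha_t(i)\,\hat r_t(i).$$

By Theorem 3, $\sum_t\alpha_t(i)(\hat r_t(i)-r_t(i))$ converges w.p.1. Lemma 1, with $b_t=r_t(i)$, $\mathcal C=\{r^*(i)\}$ and $\theta=0$, gives $p_t\to r^*$. So $M=\sup_t\|p_t\|_\infty/(1-\gamma)$ is finite w.p.1.

We show by induction that $\|q_t-p_t\|_\infty\le\gamma M$, which implies $\|q_t\|_\infty\le M$. This is clear for $t=0$. If it holds at $t$, then $(q_{t+1}-p_{t+1})(i)$ is a convex combination of $(q_t-p_t)(i)$ and $\gamma\max_{a'}q_t(y_t(i),a')$, and both lie in $[-\gamma M,\gamma M]$.

*Convergence.* Let $\mathrm H_t$ be the Bellman operator at time $t$. Then (1) reads

$$q_{t+1}(i)=(1-\alpha_t(i))\,q_t(i)+\alpha_t(i)\,(\mathrm H_tq_t)(i)+n_t(i),$$

where $\mathbb E[n_t(i)\mid\mathcal F_t]=0$ and $\mathbb E[n_t(i)^2\mid\mathcal F_t]\le C\alpha_t(i)^2(1+\|q_t\|_\infty^2)$ for a constant $C$. Each $q_t$ is square-integrable by induction on (1), hence so is $n_t(i)$. By boundedness and Theorem 3, each series $\sum_tn_t(i)$ converges w.p.1.

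Fix a path on which all the preceding almost sure statements and hypotheses hold, and let $L=\limsup_t\|q_t-q^*\|_\infty<\infty$. Since $\mathrm H_tq^*\to q^*$,

$$\|\mathrm H_tq_t-q^*\|_\infty\le\gamma\|q_t-q^*\|_\infty+\|\mathrm H_tq^*-q^*\|_\infty\le\gamma L+o(1).$$

Lemma 1, with $\mathcal C=[q^*(i)-\gamma L,\;q^*(i)+\gamma L]$ and $\theta=0$, gives $\limsup_t|q_t(i)-q^*(i)|\le\gamma L$. There are finitely many pairs $i$, so $L\le\gamma L$ and $L=0$. □

### B.2. Non-stationary features: proof of Theorem 2

Let $c=\xi+\eta$ and, for $w\in\mathbb R^K$, define

$$\mathrm B_u(w)=\mathbb E_\mu\Big[\Big(r(x,a)+\gamma\max_{a'}\phi_u(x',a')^Tw\Big)\phi_u(x,a)\Big],\qquad \mathrm T_u(w)=\frac{\mathrm B_u(w)+\xi(I-\Sigma_u)w}{c}.$$

The expectations are finite sums, so $\mathrm T_u(w)$ is continuous in $u$.

*Step 1: the contraction.* Since $\|\phi_u\|\le1$, the map $\mathrm B_u$ is $\gamma$-Lipschitz, $\|\mathrm B_u(0)\|\le r_{\max}$, and the symmetric matrix $\Sigma_u$ has its eigenvalues in $[\sigma,1]$. Thus $\mathrm T_u$ is Lipschitz with constant

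$$\kappa=\frac{\gamma+\xi(1-\sigma)}{c}=1-\frac{\lambda}{c}<1.$$

For $w\in\mathcal B_\rho$, condition (3) gives $\|\mathrm T_u(w)\|\le r_{\max}/c+\kappa\rho\le\rho$. So $\mathrm T_u$ maps $\mathcal B_\rho$ into itself and, by Banach's theorem, has a unique fixed point $v^*(u)$ there.

Equation (4) says that $(\xi\Sigma_u+\eta I)v=\mathrm B_u(\bar v)$. Every solution has norm at most $(r_{\max}+\gamma\rho)/(\xi\sigma+\eta)\le\rho$, and on $\mathcal B_\rho$ the equation is a rearrangement of $v=\mathrm T_u(v)$. Hence $v^*(u)$ is its unique solution.

*Step 2: the noise.* By Assumption 2,

$$\mathbb E[g_t\mid\mathcal F_t]=\mathrm B_{u_t}(\bar v_t)-\xi\Sigma_{u_t}\bar v_t=c\,\mathrm T_{u_t}(\bar v_t)-\xi\bar v_t.$$

With $n_t=\alpha_t(g_t-\mathbb E[g_t\mid\mathcal F_t])$, the update (2) is therefore

$$v_{t+1}=(1-c\alpha_t)\,v_t+c\alpha_tb_t+n_t,\qquad b_t=\mathrm T_{u_t}(\bar v_t)+\frac{\xi}{c}\,(v_t-\bar v_t).$$

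As $\|g_t\|\le|\hat r_t|+(\gamma+\xi)\rho$ and $\sum_t\alpha_t^2<\infty$, we have $\sum_t\mathbb E\|n_t\|^2<\infty$. By Theorem 3, $\sum_tn_t$ converges w.p.1. Fix a path on which it converges and $u_t\to u^*$. We apply Lemma 1 twice on this path, with $z_t=v_t$ and $\tau_t=c\alpha_t$.

*Step 3: the iterates approach the ball.* Since $\mathrm T_{u_t}(\bar v_t)\in\mathcal B_\rho$,

$$d(b_t,\mathcal B_\rho)\le\frac{\xi}{c}\,\|v_t-\bar v_t\|=\frac{\xi}{c}\,d(v_t,\mathcal B_\rho).$$

Here $\xi/c<1$ because $\eta>0$. Lemma 1 with $\mathcal C=\mathcal B_\rho$ gives $v_t-\bar v_t\to0$.

*Step 4: the iterates approach the fixed point.* Let $v^*=v^*(u^*)$. By continuity, $\mathrm T_{u_t}(v^*)\to\mathrm T_{u^*}(v^*)=v^*$. Together with Step 3, this gives

$$\|b_t-v^*\|\le\kappa\|\bar v_t-v^*\|+\|\mathrm T_{u_t}(v^*)-v^*\|+\|v_t-\bar v_t\|\le\kappa\|v_t-v^*\|+o(1).$$

Lemma 1 with $\mathcal C=\{v^*\}$ gives $v_t\to v^*$. □
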